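# Publicly-Verifiable Certificates for Every Statistical Query Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

Ngo and Kim [NK26] introduced publicly-verifiable Certificates of Statistical Validity (pvCSVs). These let a user check the outcome of $k$ adaptive statistical queries (SQs) of tolerance $\tau$ with $O(\log(k)/\tau^2)$ samples. Their construction for randomized computations needs public coins, and it needs correctness against an oracle that sees those coins. For $\ell$ epochs of randomness and $t$ random-oracle calls, it multiplies the soundness error by $\binom{t+\ell}{\ell}$.

We remove these restrictions. Every SQ protocol, and hence every randomized SQ algorithm, has a pvCSV with the same verifier sample complexity. The soundness loss is $t+1$ for any number of epochs, and we prove that linear growth in $t$ is unavoidable. For deterministic algorithms, we also determine the optimal length of a certificate from which the hypothesis can be recovered. With common randomness and $m\ge C\log(2k)/\tau^2$ verifier samples, it is $\Theta(k/(m\tau^2))$ bits, up to an additive constant.

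## 1 Introduction

A user who downloads a trained model would like to know that it is valid for her own data distribution. She usually has too little data to repeat the training, and the trainer is not available to answer challenges. Ngo and Kim [NK26] proposed pvCSVs for this situation. The trainer posts a hypothesis $h$ and a certificate $\pi$, and each user tests the pair on a small sample of her own.

For a deterministic SQ algorithm, their certificate lists the $k$ oracle answers in $O(k\log(1/\tau))$ bits. The verifier replays the algorithm and tests all the answers at once. For randomized algorithms and interactive SQ protocols, they apply the Fiat–Shamir transformation in the Random Oracle Model (ROM). The resulting theorem [NK26, Section 4.3] has three restrictions.

- **Few epochs.** If fresh coins are drawn at $\ell$ points of the execution, error $\gamma$ becomes $\binom{t+\ell}{\ell}\gamma$. This is prohibitive for an algorithm that draws coins at every iteration.
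- **Public state.** The algorithm must remain correct when the SQ oracle sees its coins. The usual definition of SQ learning does not promise this, and Ngo and Kim identify the assumption as a key limitation.
- **Public coins.** The verifier of an interactive protocol must reveal its coins to the prover.

**This Work.** We give pvCSVs with none of these restrictions. We also prove lower bounds on the soundness loss and on the certificate length.

### 1.1 Our Contributions

**pvCSVs for all SQ protocols.** Our main result allows private coins, private queries, and any number of rounds and epochs. It assumes correctness only against ordinary (oblivious) SQ oracles.

**Theorem 1 (informal).** *Suppose an SQ protocol verifies a goal with error $\gamma$. Suppose its verifier makes $k$ queries of tolerance $\tau$, its prover sends $c_P$ bits, and running it from samples takes time $T$. For every security parameter $\lambda$, the goal has a pvCSV in the ROM with:*

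- *soundness error $(t+1)\gamma+\delta+\mathrm{poly}(t,\lambda,\log T)\,2^{-\lambda}$;*
- *verifier sample complexity $O(\log(k/\delta)/\tau^2)$;*
- *honest prover sample complexity equal to that of answering the protocol's queries, with tolerances reduced by a constant factor;*
- *certificate size $k+c_P+\lambda^2\,\mathrm{polylog}\,T$.*

A randomized SQ algorithm is the case $c_P=0$. There the prover needs $\tilde O(\sqrt k/\tau^2)$ samples, as in [NK26].

The prover in Theorem 1 works directly with samples. A second construction uses only SQ oracles, and its certificate grows logarithmically with the number of queries.

**Theorem 2 (informal).** *Suppose an SQ protocol over a domain $\mathcal X$ has error $\gamma$ and makes $K$ queries in total, all of tolerance $\tau$. Then its goal has a pvCSV in the ROM with:*

- *soundness error $(t+1)\gamma$ and completeness error $O(\gamma\log|\mathcal X|/\tau^2)$;*
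- *a verifier that makes one non-adaptive batch of SQs;*
- *certificate size $O(\log|\mathcal X|\cdot\log(2K)/\tau^2)$.*

**Optimal certificate length.** Call a pvCSV *self-contained* if the verifier recovers $h$ from $\pi$, so that nothing else has to be posted. The deterministic scheme of [NK26] has this property. We first shorten it to $k$ bits at essentially no cost (Corollary 3.2). We then find the optimum.

**Theorem 3 (informal).** *Let $m\ge C\log(2k)/\tau^2$. Given a common random string, every deterministic $k$-query SQ algorithm has a statistically sound, self-contained pvCSV with $O(m)$ verifier samples and $O(1+k/(m\tau^2))$ bits. For $\tau\le1/30$, some algorithms require $\Omega(k/(m\tau^2))-2$ bits.*

At the sample size used in [NK26], the optimal length is therefore $\Theta(k/\log k)$.

**Optimal soundness loss.**

**Theorem 4 (informal).** *Some goals are verified with error $\gamma$ by a $k$-query SQ verifier, yet every pvCSV for them with $o(k)$ verifier samples has soundness error $\Omega(\min\{1,\gamma\lfloor t/t_P\rfloor\})$. Here $t_P$ is the number of random-oracle calls of the honest prover. Without a random oracle, the error is $\Omega(1)$.*

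### 1.2 Technical Overview and Discussion of Results

**Fixing the oracle before the coins.** A prover who knows the algorithm's coins can choose its answers, within the tolerance, as a function of those coins. Testing the answers for accuracy does not detect this. We therefore make the prover commit to an entire oracle, described by a dataset and the coins of a query-answering mechanism. All of the algorithm's coins are then derived from the commitment in one step. A succinct proof shows that the posted answers came from the committed oracle.

The committed dataset may be fabricated, and the verifier never checks where it came from. The proof shows only that the answers are *oblivious* to the coins. The verifier's own sample shows that they are *accurate*. Lemma 4.1 says that these two properties suffice. The same commitment fixes the strategy of an interactive prover, which handles private coins.

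**Using the sample to decode.** The verifier can already estimate each query, so it needs help only in rounding the estimate as the prover did. One parity bit per query is enough. With a smooth randomized rounding, the information it lacks falls to $O(1/(m\tau^2))$ bits per query.

**Costs and scope.** Compared with [NK26], Theorem 1 adds $\lambda^2\,\mathrm{polylog}\,T$ bits and has polynomial rather than linear time overhead. The parties in Theorem 2 take time polynomial in $|\mathcal X|$, and those in Theorem 3 take exponential time. The lower bound in Theorem 3 concerns everything that is posted. It does not bound $|\pi|$ when $h$ is supplied separately for free.

### 1.3 Related Works

**Proof systems for learning.** Interactive verification of learning was introduced in [GRSY21] and extended to SQ algorithms in [MS23]. The closest work is [NK26], and we know of no later improvement of its theorems.

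Committing to inputs and then proving honest behavior is the paradigm of [GMW87]. Our proof layer follows [Kil92, Mic00], with the extraction argument of [Val08, BCS16]. Proofs of training on committed data appear in [GGJ+23], and verifiable commitment to a training seed appears in [CSD23]. The danger of prover-chosen seeds is studied in [TGM+25]. Those works certify statements about the trainer's dataset. We use these tools to obtain validity on the verifier's distribution.

**Adaptive data analysis.** We use the mechanisms of [Bla25, GLL+26] as black boxes. The better dependence on $\tau$ in [GLL+26] benefits [NK26] equally. The multiplicative-weights argument in Theorem 2 comes from [HR10], and Feldman [Fel17] used such arguments to characterize SQ complexity.

**Communication with side information.** The parity encoding is a simple form of Wyner–Ziv coding [WZ76]. The upper bound of Theorem 3 uses the sample-and-hash method of [BR11], the exponential race of [LE18], and squared-cosine weights like those of [KORW08]. The lower bound adapts the hypercontractive argument for agreement distillation [BM11, GR16]. Replicable SQ answering [ILPS22, BBE+26] is the related problem with no communication.

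## 2 Preliminaries

### 2.1 The Statistical Query Model

The domain $\mathcal X$ is finite. For a query $q:\mathcal X\to\{0,1\}$, let $D(q)$ be its mean under a distribution $D$, and $S(q)$ its mean on a sample $S$. An *oracle* is a stateful procedure that sees only the queries put to it and answers in $[0,1]$. An answer is *$\tau$-accurate* if it is within $\tau$ of $D(q)$. An oracle is $\tau$-accurate if all its answers are. A *goal* assigns a set $\mathcal G(D)$ of good hypotheses to each $D$.

By decreasing $\tau$ by a factor of at most two, we assume that $1/\tau$ is an integer. Hoeffding's inequality gives, for $k$ queries independent of $S\sim D^m$,

$$\Pr\big[\exists j:\ |S(q_j)-D(q_j)|>\tau/8\big]\le 2k\,e^{-m\tau^2/32}.\tag{1}$$

A *$(k,\varepsilon,\delta)$-mechanism* is a randomized oracle holding i.i.d. samples from $D$. Against any analyst, it answers $k$ adaptive queries $\varepsilon$-accurately with probability at least $1-\delta$. Write $n(k,\varepsilon,\delta)$ for its sample size. One may take $n=\tilde O(\sqrt k/\varepsilon^2)$ [Bla25], or $n=(\sqrt k/\varepsilon+1/\varepsilon^2)\,\mathrm{polylog}(2k/(\varepsilon\delta))$ [GLL+26, Theorem 1.2].

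### 2.2 Proof Systems for Statistical Learning

**Definition 2.1 (SQ protocol).** A pair $(P,V)$ of interactive randomized SQ algorithms *$(\tau_P,\tau,\gamma)$-verifies* $\mathcal G$ if the following hold for every $D$ and every $\tau$-accurate oracle for $V$.

- If $P$ has a $\tau_P$-accurate oracle, then $V$ outputs a member of $\mathcal G(D)$ with probability at least $1-\gamma$.
- Against any prover strategy, $V$ outputs a hypothesis outside $\mathcal G(D)$ with probability at most $\gamma$. It is allowed to reject.

This includes all the SQ protocols of [NK26]. An SQ algorithm is a protocol whose prover does nothing. Throughout, $V$ makes at most $k$ queries. The prover $P$ makes at most $k_P$ queries and sends at most $c_P$ bits, including delimiters. Each party is clocked, so its resource bounds hold even when it receives inaccurate answers.

**Definition 2.2 (pvCSV).** A prover with access to a distribution posts $(h,\pi)$. A verifier with access to $D$ then accepts or rejects. Its samples are independent of the posted pair.

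- The *completeness error* bounds, for every $D$, the probability that an honest prover with access to $D$ fails to have some $h\in\mathcal G(D)$ accepted.
- The *(universal) soundness error* bounds, for every $D$ and every prover, the probability that some $h\notin\mathcal G(D)$ is accepted.

In the ROM, a cheating prover knows $D$ and has unbounded time, but makes at most $t$ random-oracle calls. In a *self-contained* pvCSV, only $\pi$ is posted, and the verifier outputs a hypothesis or rejects. Completeness then also requires this output to equal the prover's $h$.

### 2.3 Proofs of Proximity

Fix a polynomial-time binary linear code $\mathrm{Enc}$ with constant rate and relative distance greater than $2\varepsilon_0$, for a constant $\varepsilon_0>0$ [Jus72]. For a language $L$ of pairs, put $L_x=\{y:(x,y)\in L\}$.

**Proposition 2.3 (PCPs of proximity [BGH+05]).** *Let $L$ be a polynomial-time decidable language of pairs, and write $N=|x|+|y|$. There is a randomized verifier that reads $x$, runs in time $\mathrm{poly}(|x|,\log N)$, and reads $\mathrm{polylog}\,N$ bits of $y$ and of a proof $\Pi$, with these guarantees.*

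- *If $y\in L_x$, a proof computable in time $\mathrm{poly}(N)$ makes it accept with probability one.*
- *If no string of $L_x$ is within relative distance $\varepsilon_0$ of $y$, it accepts any proof with probability at most $1/2$.*

We repeat this verifier $\lambda$ times, so that its error is $2^{-\lambda}$.

## 3 Short pvCSVs for Deterministic SQ Algorithms

### 3.1 One Bit per Query

Let $\Gamma=\{0,\tau,2\tau,\dots,1\}$. The *parity* of the point $i\tau$ is $i\bmod 2$. Distinct points of equal parity are at least $2\tau$ apart.

> **Algorithm 1: $\mathsf{Decode}(B,b,S)$.** The inputs are a deterministic procedure $B$ making at most $k$ queries, a string $b\in\{0,1\}^k$, and a sample $S$.
>
> Run $B$. Answer its $j$-th query $q_j$ with the point of $\Gamma$ that has parity $b_j$ and lies within $3\tau/4$ of $S(q_j)$. Reject if there is no such point. When $B$ halts, return the list of answers.

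The algorithm uses $S$ adaptively, but the non-adaptive sample size suffices.

**Lemma 3.1.** *Fix $B$, $b$ and $D$, and let $S\sim D^m$ with $m\ge 32\ln(2k/\delta)/\tau^2$.*

*(a) With probability at least $1-\delta$, $\mathsf{Decode}$ either rejects or gives only $\tau$-accurate answers.*

*(b) Suppose $b$ lists the parities of a complete sequence $a$ of $(5\tau/8)$-accurate answers to $B$ from $\Gamma$. Then $\mathsf{Decode}$ returns $a$ with probability at least $1-\delta$.*

*Proof.* Define a *reference run* of $B$ as follows. Answer the $j$-th query $q_j$ with the point of parity $b_j$ at distance strictly less than $\tau$ from $D(q_j)$. There is at most one such point, and the run stops if there is none. This run does not depend on $S$. By (1), with probability at least $1-\delta$, the sample estimates all of its queries to within $\tau/8$. Assume this event.

Suppose $\mathsf{Decode}$ agrees with the reference run before query $j$ and does not reject at that query. Its answer is within $3\tau/4+\tau/8<\tau$ of $D(q_j)$, so it is the reference answer. Induction proves (a).

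In (b), the reference answers are $a$. Each $a_j$ is within $5\tau/8+\tau/8=3\tau/4$ of $S(q_j)$, so $\mathsf{Decode}$ selects it. ∎

**Corollary 3.2.** *Suppose a deterministic algorithm $\mathcal A$ learns $\mathcal G$ with $k$ queries of tolerance $\tau$. Then $\mathcal G$ has a self-contained pvCSV of $k$ bits, with no random oracle, completeness error $2\delta$ and soundness error $\delta$. The prover uses $n(k,\tau/8,\delta)$ samples and the verifier uses $O(\log(2k/\delta)/\tau^2)$.*

*Proof.* The prover runs $\mathcal A$ on the answers of a $(k,\tau/8,\delta)$-mechanism, each rounded to the nearest point of $\Gamma$. It posts their parities. With probability at least $1-\delta$, the rounded answers are $(5\tau/8)$-accurate. The verifier runs $\mathsf{Decode}$ and outputs what $\mathcal A$ outputs. Now apply Lemma 3.1. ∎

### 3.2 Certificates of Optimal Length

Let $\Gamma'=\{0,\tau/2,\tau,\dots,1\}$ and $\eta>0$. For $y,z\in[0,1]$ and $a\in\Gamma'$, define

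$$\psi_y(a)=\cos\!\Big(\frac{\pi(y-a)}{\tau}\Big)\mathbf 1\big[|y-a|\le\tfrac\tau2\big],\qquad K_y(a)=\psi_y(a)^2,$$

$$Q_z(a)=\frac{K_z(a)+\eta\,\mathbf 1[|z-a|\le\tau]}{1+5\eta}.$$

Since $\cos^2+\sin^2=1$, $K_y$ is a probability distribution. At most five points of $\Gamma'$ lie within $\tau$ of $z$, so $Q_z$ has total mass at most one.

**Lemma 3.3.** *If $|y-z|\le\tau/2$ and $d=\pi|y-z|/\tau$, then*

$$\mathbb E_{a\sim K_y}\Big[\frac{K_y(a)}{Q_z(a)}\Big]\le\exp\big(50\eta+45d^4/\eta\big).$$

*Proof.* All sums range over the at most five points within $\tau$ of $z$. These contain the supports of $K_y$ and $K_z$. At such a point $a$, put $u=\psi_y(a)$, $v=\psi_z(a)$ and $w=v^2+\eta$.

The map $y\mapsto\psi_y(a)$ is $(\pi/\tau)$-Lipschitz. Hence $|u-v|\le d$ and $|u^2-w|\le 2vd+d^2+\eta$. Using $4d^2\le2\eta+2d^4/\eta$, we get

$$\frac{(u^2-w)^2}{w}\le 3\big(4d^2+d^4/\eta+\eta\big)\le 9\big(\eta+d^4/\eta\big).$$

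Since $\sum u^2=1$ and $\sum w\ge1$,

$$\sum \frac{u^4}{w}=\sum\frac{(u^2-w)^2}{w}+2-\sum w\le 1+45\big(\eta+d^4/\eta\big).$$

The expectation in the lemma is $1+5\eta$ times this sum. ∎

**Theorem 3.4 (upper bound of Theorem 3).** *Suppose a deterministic algorithm $\mathcal A$ learns $\mathcal G$ with $k$ queries of tolerance $\tau$, and let $m\ge 32\ln(200k)/\tau^2$. Given a common random string, $\mathcal G$ has a self-contained pvCSV with:*

- *certificate size $O(1+k/(m\tau^2))$;*
- *$2m$ verifier samples and $n(k,m^{-1/2},0.01)$ prover samples;*
- *completeness error at most $0.1$;*
- *soundness error at most $2ke^{-m\tau^2/32}$, for every value of the common string and against unbounded provers.*

*Proof.* Pad $\mathcal A$ to exactly $k$ queries and set $\eta=1/(m\tau^2)$. Note that $m^{-1/2}\le\tau/8$. A *path* is a sequence $a\in(\Gamma')^k$ of answers. It determines queries $q_1,\dots,q_k$, where $q_j$ depends only on $a_{<j}$.

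The prover draws and fixes the sample and coins of a $(k,m^{-1/2},0.01)$-mechanism. Let $y_j$ be the mechanism's $j$-th answer when it is asked the queries of the path. The verifier holds independent samples $S_1,S_2$ of size $m$. Put $z_j=S_1(q_j)$, and define

$$p(a)=\prod_j K_{y_j}(a_j),\qquad \hat p(a)=\prod_j Q_{z_j}(a_j).$$

Then $p$ is a distribution on paths, and $\hat p$ has total mass at most one. Set

$$C_0=50+720\pi^4,\qquad \Lambda=500\,e^{100C_0\eta k},\qquad c=\lceil\log_2(100\Lambda)\rceil=O(1+\eta k).$$

The common string assigns to each path a rate-one exponential variable $E_a$ and a uniform $c$-bit label, all independent. The scheme is as follows.

1. The prover selects the path $a^*$ minimizing $E_a/p(a)$ and posts its label. Its hypothesis is the output of $\mathcal A$ on $a^*$.
2. The verifier forms the list $\mathcal L=\{a:E_a\le\Lambda\hat p(a)\}$. It rejects unless exactly one $a\in\mathcal L$ has the posted label.
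3. The verifier checks that $|a_j-S_2(q_j)|\le3\tau/4$ for all $j$. If so, it returns the output of $\mathcal A$ on $a$.

*Universal Soundness:* The path found in step 2 is independent of $S_2$. Outside the event in (1), a path that passes step 3 is $\tau$-accurate, so its output is good.

*Completeness:* Given $p$, the minimizer $a^*$ has law $p$, and the minimum is a rate-one exponential. Thus $a^*$ is distributed as the transcript of an analyst who runs $\mathcal A$ and rounds each answer $y$ according to $K_y$. It is independent of $S_1$ and $S_2$. All quantities below are evaluated along $a^*$.

Let $I_j$ indicate that $|y_j-D(q_j)|\le m^{-1/2}$ and $|z_j-D(q_j)|\le\tau/8$. By the mechanism's guarantee and (1), all the $I_j$ equal one with probability at least $0.98$. Put $d_j=\pi|y_j-z_j|/\tau$ and

$$\kappa_j=I_j\,(50\eta+45d_j^4/\eta).$$

Let $X_j=K_{y_j}(a_j^*)/Q_{z_j}(a_j^*)$ if $I_j=1$, and $X_j=1$ otherwise.

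Condition on $S_1$ and on the mechanism's sample and coins. Then $I_j$ and $\kappa_j$ are functions of $a^*_{<j}$, and Lemma 3.3 gives $\mathbb E[X_j\mid a^*_{<j}]\le e^{\kappa_j}$. Therefore

$$\mathbb E\prod_jX_je^{-\kappa_j}\le1.$$

Now remove the conditioning. Since $q_j$ is independent of $S_1$, the binomial fourth moment gives $\mathbb E(z_j-D(q_j))^4\le m^{-2}$. The inequality $(s+s')^4\le8(s^4+s'^4)$ then yields $\mathbb E[I_jd_j^4]\le16\pi^4\eta^2$. So $\mathbb E\sum_j\kappa_j\le C_0\eta k$.

Apply Markov's inequality at level $0.01$ to each of these two expectations. With probability at least $0.96$, all the $I_j$ equal one and

$$p(a^*)/\hat p(a^*)\le100\,e^{100C_0\eta k}.$$

Also, $E_{a^*}\le5p(a^*)$ except with probability $e^{-5}<0.01$. Together these events imply $a^*\in\mathcal L$.

The weights $\hat p$ are independent of the $E_a$, so $\mathbb E|\mathcal L|\le\Lambda$. The labels are independent of $(a^*,\mathcal L)$. Hence another member of $\mathcal L$ shares the label of $a^*$ with probability at most $\Lambda2^{-c}\le0.01$.

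Finally, when all the $I_j$ equal one, $a^*$ is $(5\tau/8)$-accurate. Its output is then good, and by (1) step 3 fails with probability at most $0.01$. The total error is at most $0.07$. ∎

## 4 pvCSVs for Randomized SQ Algorithms and SQ Protocols

Fix a protocol $(P,V)$ that $(\tau_P,\tau,\gamma)$-verifies $\mathcal G$.

### 4.1 Runs with Fixed Oracles

Let $O_P$ and $O_V$ be deterministic oracles with separate states. They need not be accurate for any distribution. Write $\mathsf{Run}(O_P,O_V;r_P,r)$ for the execution of $(P,V)$ with these oracles, prover coins $r_P$ and verifier coins $r$.

A run is *misleading* for $D$ if every answer given to $V$ is $\tau$-accurate and $V$ outputs a hypothesis outside $\mathcal G(D)$.

**Lemma 4.1.** *Fix $D$, $O_P$ and $O_V$.*

*(a) For every $r_P$, the run is misleading with probability at most $\gamma$ over $r$.*

*(b) With probability at most $\gamma$ over $(r_P,r)$, both parties receive only answers within their tolerances and yet $V$ fails to output a member of $\mathcal G(D)$.*

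*Proof.* Define an oracle $O_V'$ that runs $O_V$ internally. It forwards each answer that is $\tau$-accurate, and replaces any other answer by $D(q)$. This oracle is $\tau$-accurate and sees only the queries. If $O_V$ gives only accurate answers in some run, replacing it by $O'_V$ leaves that run unchanged.

The program $P$, with $O_P$ and $r_P$ built in, is a prover strategy. So (a) follows from soundness with the oracle $O'_V$. For (b), correct $O_P$ in the same way and apply completeness. ∎

### 4.2 A pvCSV for Every SQ Protocol

**Describing a run.** A string $w$ encodes three things:

- the sample and coins of a $(k_P,\tau_P,\delta)$-mechanism, which define an oracle $O_P^w$;
- the sample and coins of a separate $(k,\tau/8,\delta)$-mechanism, whose answers, rounded to the nearest point of $\Gamma$, define an oracle $O_V^w$;
- coins $r_P$ for $P$.

Malformed fields take default values. Put $\mathsf{Run}(w,r)=\mathsf{Run}(O_P^w,O_V^w;r_P,r)$. Let $\mathsf{view}(w,r)=(\mu,a)$ list the messages and the oracle answers that $V$ receives in this run. The triple $x=(r,\mu,a)$ determines the queries and the output of $V$.

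Let $T$ bound $|w|$, $|x|$ and the time to compute $\mathsf{Run}(w,r)$, including the evaluation of queries on samples. Pad $w$ to length $T$ and $x$ to a fixed length. The programs involved are fixed, and we suppress their numerical parameters. The language

$$L=\big\{\big((r,\mu,a),\mathrm{Enc}(w)\big):\ \mathsf{view}(w,r)=(\mu,a)\big\}$$

is then decidable in polynomial time.

**Commitments.** Split the random oracle into independent functions $f_1,f_2,f_3$. The function $f_1$ maps $2\lambda$ bits to $\lambda$ bits. The function $f_2$ outputs a coin string for $V$, and $f_3$ outputs a coin string for the proximity verifier of $L$.

To commit to a string, pad its length to a power of two and build a Merkle tree. Each leaf is labeled with one bit of the string followed by $\lambda-1$ zeros. Each inner node is labeled with $f_1$ applied to its children's labels. An *opening* of a position lists the pairs of child labels along its path from the root. It is checked by recomputing these values of $f_1$.

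> **Protocol 2: pvCSV for an SQ protocol.**
>
> **Prover.**
> 1. Draw samples and coins to form $w$. Let $c_1$ be the Merkle root of $\mathrm{Enc}(w)$.
> 2. Set $r=f_2(c_1)$. Compute $\mathsf{Run}(w,r)$, with view $(\mu,a)$ and output $h$. Give up if $V$ rejects.
> 3. Set $x=(r,\mu,a)$. Compute a proximity proof $\Pi$ for $(x,\mathrm{Enc}(w))\in L$, and let $c_2$ be its Merkle root.
> 4. Set $\rho=f_3(c_1,c_2,x)$. Open the positions that the proximity verifier reads on coins $\rho$.
> 5. Post $h$ and $\pi=(b,\mu,c_1,c_2,\text{openings})$, where $b$ lists the parities of $a$.
>
> **Verifier**, holding a sample $S$.
> 1. Set $r=f_2(c_1)$. Let $B$ be $V$ with coins $r$ and with incoming messages read from $\mu$.
> 2. Compute $a=\mathsf{Decode}(B,b,S)$. Reject if decoding fails or $B$ does not output $h$.
> 3. Set $x=(r,\mu,a)$ and $\rho=f_3(c_1,c_2,x)$. Run the proximity verifier on $x$ with coins $\rho$, answering its reads from the openings. Accept if all these openings are valid and it accepts.

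The verifier makes $t_V=\lambda\,\mathrm{polylog}\,T$ random-oracle calls.

To analyze the commitments, run a prover followed by the verifier, and sample the random oracle lazily. A $\lambda$-bit string *appears* when it occurs as an output of $f_1$, as half of an input to $f_1$, or as a root in an input to $f_2$ or $f_3$. Inputs appear before the call is answered. A *clash* occurs if a fresh call to $f_1$ returns a string that has already appeared.

At any moment we can *extract* a string of prescribed length from a root $c$. For each position, walk down from $c$ using the earliest recorded $f_1$-preimage of each label, and read the first bit of the leaf. If a preimage is missing, read $0$.

**Lemma 4.2.** *If at most $u$ calls are made in total, a clash has probability at most $3u^22^{-\lambda}$. If there is no clash, the string extracted from $c$ never changes after $c$ appears, and it agrees with every valid opening against $c$ that the verifier checks.*

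*Proof.* At most $3u$ strings appear, and there are at most $u$ fresh outputs of $f_1$. This gives the probability bound.

Suppose there is no clash, and consider a label that has appeared by some moment. Any preimage of it that is ever queried has already been queried by that moment, since a later first query would be a clash. For the same reason, there is at most one such preimage. If there is one, both of its halves have also appeared by that moment. Induction down the tree proves both claims. ∎

**Theorem 4.3 (formal statement of Theorem 1).** *For every $\delta\in(0,1)$ and $\lambda\in\mathbb N$, Protocol 2 is a pvCSV for $\mathcal G$ in the ROM with the following properties.*

*(a) The completeness error is at most $\gamma+3\delta$.*

*(b) The soundness error against $t$ calls is at most $(t+1)\gamma+\delta+4(t+t_V)^22^{-\lambda}$.*

*(c) The verifier uses $\lceil32\ln(2k/\delta)/\tau^2\rceil$ samples. The prover uses $n(k,\tau/8,\delta)+n(k_P,\tau_P,\delta)$ samples.*

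*(d) The certificate has at most $k+c_P+\lambda^2\,\mathrm{polylog}\,T$ bits.*

*(e) The prover runs in time $\mathrm{poly}(\lambda,T)$. The verifier runs $V$ once, evaluates at most $k$ queries on its sample, and takes $\mathrm{poly}(\lambda,|x|,\log T)$ further steps.*

*Proof.* There are $\lambda\,\mathrm{polylog}\,T$ openings, each of $O(\lambda\log T)$ bits. Parts (c), (d) and (e) follow from this and Proposition 2.3.

*Completeness:* The root $c_1$ is computed without $f_2$, so $r$ is uniform and independent of $w$. From the viewpoint of either mechanism, the rest of the run is an analyst. Hence, except with probability $2\delta$, the answers to $P$ are $\tau_P$-accurate and the rounded answers to $V$ are $(5\tau/8)$-accurate.

Apply Lemma 4.1(b) for each value of the mechanisms' samples and coins. It shows that the answers are accurate but no good $h$ results with probability at most $\gamma$. By Lemma 3.1(b), the verifier recovers $a$ except with a further probability $\delta$. It then computes the same $x$ and $\rho$ as the prover, and accepts.

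*Universal Soundness:* Fix $D$ and a prover making at most $t$ calls. Counting the verifier's calls, there are at most $t+1$ fresh calls to each of $f_2$ and $f_3$. We exclude four events.

1. **A clash occurs.** By Lemma 4.2, this has probability at most $3(t+t_V)^22^{-\lambda}$.

2. **A call to $f_2$ produces a misleading run.** Just before a fresh call $f_2(c)$ is answered, extract from $c$ a string of the codeword length. Let $w_c$ be the message of a nearest codeword. The answer $f_2(c)$ is uniform given $w_c$. By Lemma 4.1(a), some $\mathsf{Run}(w_c,f_2(c))$ is misleading with probability at most $(t+1)\gamma$.

3. **A call to $f_3$ fools the proximity verifier.** Just before a fresh call $f_3(c,c',x)$ is answered, extract $y$ from $c$ and $\Pi$ from $c'$. The call is *fooling* if no string of $L_x$ is within distance $\varepsilon_0$ of $y$, but the proximity verifier accepts $(x,y,\Pi)$ on the returned coins. Some call is fooling with probability at most $(t+1)2^{-\lambda}$.

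4. **Decoding succeeds with an answer that is not $\tau$-accurate.** The pair $(B,b)$ is determined by the certificate and $f_2$, so it is independent of $S$. By Lemma 3.1(a), this event has probability at most $\delta$.

These probabilities sum to at most the bound in (b). Suppose that none of the events occurs and the verifier accepts, having computed $x=(r,\mu,a)$.

By Lemma 4.2, the openings agree with the strings $y$ and $\Pi$ extracted at the first call to $f_3(c_1,c_2,x)$. That call is not fooling. So $y$ is within distance $\varepsilon_0$ of some $\mathrm{Enc}(w)$ with $\mathsf{view}(w,r)=(\mu,a)$.

By Lemma 4.2 again, the same $y$ was extracted at the first call to $f_2(c_1)$. The code has distance greater than $2\varepsilon_0$, so $w=w_{c_1}$.

Thus, in $\mathsf{Run}(w_{c_1},r)$, the machine $V$ receives the messages $\mu$ and the answers $a$. It therefore makes the same queries as $B$ did, and it outputs $h$. The answers are $\tau$-accurate, since event 4 did not occur. The run is not misleading, since event 2 did not occur. Hence $h\in\mathcal G(D)$. ∎

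### 4.3 A pvCSV within the SQ Model

We now replace the committed dataset by a synthetic distribution that the verifier can rebuild. Following [NK26], we ignore the cost of arithmetic on real-valued answers. Put

$$K=k+k_P,\qquad \alpha=\min\{\tau,\tau_P\}/6,\qquad J=\lfloor\ln|\mathcal X|/(2\alpha^2)\rfloor.$$

For a list $w=((q_1,s_1),\dots,(q_i,s_i))$ of queries and signs, define the distribution

$$D_w(x)\propto\exp\Big(4\alpha\sum_{j\le i}s_jq_j(x)\Big).$$

The *run of $w$* is the execution of $(P,V)$ in which each query $q$ is answered by $D_w(q)$. Its coins are $(r_P,r)=f(w)$, where $f$ is the random oracle.

> **Protocol 3: pvCSV from SQ oracles.**
>
> **Prover**, with an $\alpha$-accurate oracle $O$. Start with the empty list $w$ and repeat the following.
> 1. Compute the run of $w$, and ask $O$ all the queries of both parties.
> 2. If some query has $|O(q)-D_w(q)|>2\alpha$, let $s$ be the sign of $O(q)-D_w(q)$. Append $(q,s)$ to $w$. Append the position of $q$ in the run, and $s$, to $\pi$.
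> 3. Otherwise, post the output $h$ of the run together with $\pi$, and stop.
>
> **Verifier**, with a $(\tau/4)$-accurate oracle $O'$.
> 1. Rebuild the final list $w$ from $\pi$ by replaying the successive runs. Reject if $\pi$ is malformed or has more than $J$ entries.
> 2. Accept if the run of $w$ outputs $h$ and $|O'(q)-D_w(q)|\le3\tau/4$ for every query $q$ of $V$ in that run.

**Theorem 4.4 (formal statement of Theorem 2).** *Protocol 3 has completeness error at most $(J+1)\gamma$ and soundness error at most $(t+1)\gamma$. Its certificate has $O(J\log(2K))$ bits. The prover makes at most $(J+1)K$ SQs, and the verifier makes a single batch of at most $k$ SQs.*

*Proof.* Suppose the honest prover appends $(q,s)$ to $w$, obtaining $w'$. Then $s(D(q)-D_w(q))>\alpha$. By Hoeffding's lemma,

$$\begin{aligned}\mathrm{KL}(D\|D_{w'})-\mathrm{KL}(D\|D_w)&=-4\alpha sD(q)+\ln\mathbb E_{D_w}e^{4\alpha sq}\\&\le-4\alpha s\big(D(q)-D_w(q)\big)+2\alpha^2<-2\alpha^2.\end{aligned}$$

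The divergence starts at no more than $\ln|\mathcal X|$ and is nonnegative. So there are at most $J$ updates, which gives the resource bounds.

*Completeness:* The successive lists are distinct, so each of the at most $J+1$ runs has fresh coins. In the last run, all answers are $3\alpha$-accurate. By Lemma 4.1(b) and a union bound over the runs, its output is good except with probability $(J+1)\gamma$. The verifier's test passes because $3\alpha+\tau/4\le3\tau/4$.

*Universal Soundness:* If the test passes, all answers to $V$ in the last run are $\tau$-accurate. So a bad $h$ is accepted only if that run is misleading. By Lemma 4.1(a), each fresh call $f(w)$ produces a misleading run with probability at most $\gamma$.

The verifier's last input to $f$ differs from its earlier inputs. It is therefore either fresh or one of the prover's at most $t$ inputs. A union bound over these $t+1$ calls finishes the proof. ∎

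## 5 The Limits of pvCSVs

### 5.1 The Soundness Loss Is Necessary

The hard goal asks for a solution to a pigeonhole problem, in the sense of [Pap94], together with a random tag. A cheating prover will know many solutions, each of which looks unique to the verifier. It can then try one tag per solution.

**Theorem 5.1 (formal statement of Theorem 4).** *Let $m\ge1$ and $M\ge2$ be integers, and put $\gamma=1/M$. Some goal $\mathcal G$ is $(\frac1{24},\frac1{24},\gamma)$-verified by an SQ protocol with $k=O(m+\log M)$, and has the following property.*

*Consider any pvCSV for $\mathcal G$ with completeness error at most $1/4$, at most $m$ verifier samples, and at most $t_P$ random-oracle calls by the honest prover. Its soundness error against $t$ calls is at least*

$$0.4\min\{1,\gamma\lfloor t/t_P\rfloor\}.$$

*If $t_P=0$, the error is at least $0.4$.*

*Proof.* **The goal.** Let $N=2^n$ be the least power of two with $N\ge10^4M^22^m$. The domain is the disjoint union of the $N\times n$ Boolean matrices and the set $[M]^N$. The query $q_{u,l}$ returns entry $(u,l)$ of a matrix, and returns $0$ on $[M]^N$.

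Say that row $u$ *reads as* $z\in\{0,1\}^n$ under $D$ if $D(q_{u,l})\ge1/8$ whenever $z_l=1$, and $D(q_{u,l})\le3/8$ whenever $z_l=0$. A *witness* is either a row that reads as $0^n$, or two distinct rows together with a string that both read as.

Let $b(D)$ be the lexicographically first element of $[M]^N$ of largest mass. The set $\mathcal G(D)$ consists of the pairs $(\omega,y)$ such that $\omega$ is a witness, $y\in[M]$, and $y\ne b(D)_i$ if $\omega$ is a single row $i$.

**The protocol.** The prover asks all the $q_{u,l}$ and thresholds the answers at $1/4$. This gives $2^n$ strings of length $n$, so one is zero or two coincide. It sends the corresponding witness.

The verifier asks the at most $2n$ relevant queries. It requires an answer of at least $1/6$ for each claimed one, and at most $1/3$ for each claimed zero. It then outputs the witness with a uniform $y\in[M]$. With tolerance $1/24$, the honest message always passes, and only true witnesses pass. So both errors are at most $\gamma$.

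**The attack.** Let $\sigma:[N]\to\{0,1\}^n$ be a bijection and let $I\subseteq[N]$. Under the distribution $D_{\sigma,I}$, the rows in $I$ are zero. Each other row $u$ independently equals $\sigma(u)$ or is erased to $0^n$, with probability $1/2$ each. The only witness for $D_{\sigma,\emptyset}$ is the row $\sigma^{-1}(0^n)$.

Put $R=\min\{M,\lfloor t/t_P\rfloor\}$, with $R=M$ if $t_P=0$. We may assume $R\ge1$. Choose $i_1,\dots,i_R\in[N]$ and $b\in[M]^N$ independently and uniformly, and let $I=\{i_1,\dots,i_R\}$. Choose $\sigma$ uniformly subject to $\sigma(i_1)=0^n$. Let $\sigma_j$ be $\sigma$ with its values at $i_1$ and $i_j$ exchanged, so that $D_{\sigma_j,I}=D_{\sigma,I}$.

The verifier's distribution $D$ returns $b$ with probability $1/(100m)$, and otherwise samples from $D_{\sigma,I}$. Thus $b(D)=b$.

For each $j\le R$, the cheater simulates the honest prover on $D_{\sigma_j,\emptyset}$ and obtains $(h_j,\pi_j)$. It posts the first pair with $h_j=(i_j,b_{i_j})$, if there is one. Such a hypothesis is not in $\mathcal G(D)$. The cheater makes at most $t$ calls.

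**Analysis.** With probability at least $0.99$, independently of the choices above, none of the verifier's samples is $b$. Condition on this event, so that its sample is $S\sim D_{\sigma,I}^m$.

Fix $j$ and condition on $(i_j,\sigma_j)$. The other indices remain independent and uniform. The sample $S$ is determined by an $m\times N$ matrix of erasure bits. This matrix is uniform, except that $R-1$ randomly chosen columns are set to "erase". Column $i_j$ is irrelevant, because $\sigma_j(i_j)=0^n$.

Setting one random column of a uniform matrix to "erase" gives $\chi^2$-divergence $(2^m-1)/N$ from uniform. By data processing and the triangle inequality, the law of $S$ is within total variation distance

$$\tfrac R2\sqrt{2^m/N}\le0.005$$

of $D_{\sigma_j,\emptyset}^m$. Also, the indices are distinct except with probability at most $R^2/N\le0.005$.

Let $F_j$ be the event that the indices are distinct, that $h_j=(i_j,y)$ for some $y\in[M]$, and that the verifier would accept $(h_j,\pi_j)$ on $S$. Completeness on $D_{\sigma_j,\emptyset}$ gives $\Pr[F_j]\ge0.74$.

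The simulations, the sample $S$ and the events $F_j$ are jointly independent of $b$. Fix everything except $b$, and suppose $F_j$ holds. Then pair $j$ is posted with probability at least $\gamma(1-\gamma)^{j-1}$. So the attack succeeds with probability at least

$$0.99\cdot0.74\cdot\big(1-(1-\gamma)^R\big)\ge0.99\cdot0.74\cdot(1-1/e)\,R\gamma\ge0.4R\gamma.$$

Some fixed choice of $(\sigma,i_1,\dots,i_R,b)$ does at least as well. ∎

### 5.2 The Certificate Length Is Optimal

We use the following consequence of Gaussian hypercontractivity [O'D14, Chapters 9 and 11]. If $Y,Y'$ are $\rho$-correlated standard Gaussian vectors with $\rho\in[0,1]$, then every measurable set $A$ satisfies

$$\Pr[Y\in A,\ Y'\in A]\le\Pr[Y\in A]^{2/(1+\rho)}.\tag{2}$$

The inequality is unaffected by scaling both vectors by the same factor.

**Theorem 5.2 (lower bound of Theorem 3).** *Let $\tau\le1/30$ and $m\ge4/\tau^2$. For $D$ on $\{0,1\}^k$, let $\mathcal G(D)$ be the set of vectors within $\ell_\infty$-distance $\tau$ of the mean of $D$. This goal is learned by $k$ queries of tolerance $\tau$.*

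*Suppose a self-contained pvCSV for $\mathcal G$ has completeness error at most $1/4$, uses $m$ verifier samples, and has certificates of at most $c$ bits. Then, even with common randomness,*

$$c\ge\frac{k}{1+1250\,m\tau^2}-2.$$

*Proof.* Put $s=25\tau$ and draw $\theta\sim N(0,s^2I_k)$. Let $D_\theta$ be the law of $(\mathbf 1[g_j\ge0])_{j\le k}$ for $g\sim N(\theta,I_k)$. Its mean is $\Phi(\theta)$, where the normal distribution function $\Phi$ acts coordinatewise.

Generate the verifier's sample from $m$ such Gaussian vectors, and let $Y$ be their average. Their differences from $Y$ are independent of $(\theta,Y)$. Let $\xi$ consist of these differences, the verifier's coins and the common randomness. The verifier's output is a function $\mathrm{Out}_\xi(\pi,Y)$, which has finite range for each $\xi$ and $\pi$. Given $(\theta,\xi)$, the prover's pair $(h,\pi)$ is independent of $Y$.

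Define

$$A_{\xi,\pi,h}=\big\{y:\ \mathrm{Out}_\xi(\pi,y)=h,\ \ \|\Phi(y)-h\|_2\le2\tau\sqrt k\big\}.$$

**These sets are small.** The coordinates of $Y$ are independent centered Gaussians of variance $s^2+1/m\le1$. Hence $\Phi(Y)$ has density at most $s^{-k}$. A ball of radius $2\tau\sqrt k$ has volume at most $(2\tau\sqrt{2\pi e})^k$. Writing $\nu$ for the law of $Y$, we obtain

$$\nu(A_{\xi,\pi,h})\le\big(2\sqrt{2\pi e}/25\big)^k\le e^{-k}.\tag{3}$$

**The prover's set usually contains $Y$.** The function $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, and $\mathbb E\|Y-\theta\|_2^2=k/m$. By Markov's inequality,

$$\Pr\big[\|\Phi(Y)-\Phi(\theta)\|_2>\tau\sqrt k\big]\le\frac1{2\pi m\tau^2}\le0.04.$$

Together with completeness, this gives $\Pr[Y\in A_{\xi,\pi,h}]\ge0.71$ for the prover's pair $(h,\pi)$.

Draw a second vector $Y'\sim N(\theta,I_k/m)$, independently of everything else given $\theta$. Conditioned on $(\theta,\xi,h,\pi)$, the vectors $Y$ and $Y'$ are i.i.d. By Jensen's inequality, both lie in $A_{\xi,\pi,h}$ with probability at least $0.71^2>1/2$.

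**Counting certificates.** The pair $(Y,Y')$ is independent of $\xi$ and has correlation $\rho=s^2/(s^2+1/m)$. We have $2/(1+\rho)=1+\beta$, where $\beta=1/(1+2ms^2)$. For fixed $\xi$ and $\pi$, the sets $A_{\xi,\pi,h}$ are disjoint as $h$ varies. There are fewer than $2^{c+1}$ certificates. A union bound with (2) and (3) gives

$$\frac12\le\mathbb E_\xi\sum_{\pi}\sum_h\nu(A_{\xi,\pi,h})^{1+\beta}\le2^{c+1}e^{-\beta k}.$$

Therefore $c\ge\beta k-2$, which is the stated bound. ∎

## References

- [BBE+26] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- [BCS16] E. Ben-Sasson, A. Chiesa, N. Spooner. Interactive oracle proofs. TCC 2016.
- [BGH+05] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Short PCPs verifiable in polylogarithmic time. CCC 2005.
- [Bla25] G. Blanc. Subsampling suffices for adaptive data analysis. J. ACM, 2025.
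- [BM11] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. IEEE Trans. Inf. Theory, 2011.
- [BR11] M. Braverman, A. Rao. Information equals amortized communication. FOCS 2011.
- [CSD23] D. Choi, Y. Shavit, D. Duvenaud. Tools for verifying neural models' training data. NeurIPS 2023.
- [Fel17] V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
- [GGJ+23] S. Garg, A. Goel, S. Jha, S. Mahloujifar, M. Mahmoody, G.-V. Policharla, M. Wang. Experimenting with zero-knowledge proofs of training. ePrint 2023/1345.
- [GLL+26] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- [GMW87] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.
- [GR16] V. Guruswami, J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. CCC 2016.
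- [GRSY21] S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS 2021.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
- [Jus72] J. Justesen. A class of constructive asymptotically good algebraic codes. IEEE Trans. Inf. Theory, 1972.
- [Kil92] J. Kilian. A note on efficient zero-knowledge proofs and arguments. STOC 1992.
- [KORW08] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.
- [LE18] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- [Mic00] S. Micali. Computationally sound proofs. SIAM J. Comput., 2000.
- [MS23] S. Mutreja, J. Shafer. PAC verification of statistical algorithms. COLT 2023.
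- [NK26] M. Ngo, M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Pap94] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. JCSS, 1994.
- [TGM+25] G. Tan, A. Gascón, S. Meiklejohn, M. Raykova, X. Wang, N. Luo. Founding zero-knowledge proofs of training on optimum vicinity. ePrint 2025/053.
- [Val08] P. Valiant. Incrementally verifiable computation or proofs of knowledge imply time/space efficiency. TCC 2008.
- [WZ76] A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. IEEE Trans. Inf. Theory, 1976.
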